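# The Cost of a Conservative Noise Level in Thompson Sampling with a Mixture Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is often run with a Gaussian likelihood whose variance is only an upper bound on the variance of the rewards. We ask whether this is safe when the prior is a correctly specified Gaussian mixture. Let $\gamma\le 1$ be the ratio of the true noise variance to the assumed one. In $d$-dimensional linear bandits with history-dependent action sets, we prove that the worst-case $n$-round Bayes regret is
$$\tilde\Theta\big(n^{\min\{1,\ 1/2+(1-\gamma)(d-1)/4\}}\big).$$
Two components suffice to attain this rate, whereas a single Gaussian keeps the rate $\sqrt n$ for every $\gamma$. We determine how the ratio of the component widths interpolates between the two cases. We also show that regret can stay linear for a nearly exponential time in an ordinary multi-armed bandit, and that estimating the noise variance restores $\tilde O(d\sqrt n)$ regret.

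## 1 INTRODUCTION

To run *Thompson sampling (TS)* with Gaussian updates, one must choose a noise variance $\sigma^2$. A common choice is a conservative one, such as a sub-Gaussian constant of the rewards. A larger $\sigma$ makes the posterior wider, which appears to cause only some extra exploration. For independent arms, this intuition is supported by theory (Agrawal and Goyal, 2013; Liu et al., 2022; Jaiswal et al., 2023).

Hong et al. (2022) study TS with a *mixture prior*, which they call MixTS. Their model has sub-Gaussian rewards, but their linear bandit analysis takes the noise variance to be exactly $\sigma^2$. Their image classification experiment makes the conservative choice: the rewards have variance $0.09$, and the algorithm uses $\sigma^2=0.25$. With a mixture, $\sigma$ also enters the marginal likelihoods that decide which component is sampled. So we ask: *if the mixture prior is correct, can it hurt MixTS that the rewards are less noisy than it assumes?*

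It can, because MixTS reads unexpectedly quiet rewards as evidence for its narrower components. A larger $\sigma$ can then remove exploration. Our results quantify this in terms of the ratio $\gamma$ of the true variance to the assumed one.

First, we prove upper and lower bounds for linear bandits that match up to logarithmic factors. If the component covariances are within a factor $\rho$ of each other, then for fixed $d$, $\gamma$, and number of components, the worst-case Bayes regret is
$$\tilde\Theta\Big(\min\Big\{n,\ \sqrt n\,\min\{\rho,n\}^{(1-\gamma)(d-1)/4}\Big\}\Big).\tag{1}$$
Second, when $(1-\gamma)(d-1)>2$, we give one two-component instance whose regret grows linearly forever. At the ratio $\gamma=0.36$ of the experiment above, five dimensions are enough. Third, we show that the effect also occurs with a fixed set of arms that are independent given the component. Finally, we show that a plug-in variance estimate removes it.

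The closest earlier result is due to Hamidi and Bayati (2020). They show that a variance mismatch can make TS with one Gaussian prior suffer linear regret for $e^{\Omega(d)}$ rounds. This leaves open the growth rate in $n$ for a fixed dimension. Our bounds determine it for conservative noise levels. With one Gaussian the failure is transient, and with two Gaussians the exponent of $n$ changes for every $\gamma<1$ and $d\ge2$.

## 2 SETTING

We use the linear bandit of Hong et al. (2022), scaled so that the agent assumes $\sigma=1$. There are $L$ *latent states* with prior probabilities $p_s>0$. For a latent state $s$ and $\xi\in\mathbb R^d$, let
$$\theta(s,\xi)=\theta_{0,s}+\Sigma_{0,s}^{1/2}\xi,\qquad \|\theta_{0,s}\|\le1,\quad 0\preceq\Sigma_{0,s}\preceq I .$$
The environment draws $S_*\sim p$ and $\xi_*\sim\mathcal N(0,I)$ independently. We write $Z_*=(S_*,\xi_*)$, denote its law by $P_0$, and set $\theta_*=\theta(Z_*)$. The *width ratio* $\rho$ is the smallest number in $[1,\infty)$ such that $\Sigma_{0,s}\preceq\rho\,\Sigma_{0,j}$ for all $s,j$. If there is no such number, then $\rho=\infty$.

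In round $t$, the agent picks $A_t$ from a nonempty compact subset $\mathcal A_t$ of the unit ball and observes $Y_t=A_t^\top\theta_*+\eta_t$. The set $\mathcal A_t$ may depend on past actions, past rewards, and independent randomness. It has no other access to $Z_*$. The *history* $H_t$ consists of $\mathcal A_t$ and everything observed before it. With $A_{t,*}=\arg\max_{a\in\mathcal A_t}a^\top\theta_*$, the *Bayes regret* is
$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n(A_{t,*}-A_t)^\top\theta_* .$$
All ties are broken by one fixed measurable rule.

The noise is i.i.d. with mean zero and variance $\gamma\in(0,1]$, and we set $\varepsilon=1-\gamma$. Our upper bounds assume that it is Gaussian. Our lower bounds hold for *every* such noise law that is $1$-sub-Gaussian, meaning that $\mathbb E e^{u\eta_t}\le e^{u^2/2}$ for all $u$. This includes $\mathcal N(0,\gamma)$. It also includes twice a centered $\mathrm{Ber}(0.1)$ variable, for which $\gamma=0.36$.

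Throughout, $d\ge2$, $n\ge3$, and
$$m=\min\{\rho,n\},\qquad \iota=d\log n+\log L .$$
We write $\|x\|_M^2=x^\top Mx$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 ALGORITHM

Let $V_t=\sum_{k<t}A_kA_k^\top$ and $\ell_t(\theta)=\frac12\sum_{k<t}(Y_k-A_k^\top\theta)^2$. An agent that assumes noise variance $1/b$ has the posterior
$$P_t^b(dz)\propto e^{-b\,\ell_t(\theta(z))}P_0(dz).$$
MixTS draws $Z_t\sim P_t:=P_t^1$ and takes $A_t=\arg\max_{a\in\mathcal A_t}a^\top\theta(Z_t)$. Under Gaussian noise, the true posterior is $Q_t:=P_t^{1/\gamma}$. So MixTS uses the true likelihood raised to the power $\gamma$.

Integrating out $\xi$ gives the probability that MixTS samples state $s$:
$$P_t(s)\propto p_s\,\Gamma_{t,s}^{-1/2}\exp\Big(-\min_\xi\big[\ell_t(\theta(s,\xi))+\tfrac12\|\xi\|^2\big]\Big),\qquad \Gamma_{t,s}=\det\big(I+V_t^{1/2}\Sigma_{0,s}V_t^{1/2}\big).$$
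The term $\Gamma_{t,s}^{-1/2}$ is the *Occam factor* (MacKay, 1992). It penalizes a wide component for the noise that it could fit. The penalty is calibrated to noise of variance one, so it is too large when $\gamma<1$.

We also study *calibrated MixTS*, which draws $Z_t\sim P_t^{1/\sigma_t^2}$. Here $\sigma_1=1$ and, for $t\ge2$,
$$\sigma_t^2=\min\{1,(1+1/\iota)\hat\gamma_t\},\qquad \hat\gamma_t=\frac1{t-1}\min_\theta\big[2\ell_t(\theta)+\|\theta\|^2\big].$$
This algorithm does not know $\gamma$, and its updates remain in closed form.

## 4 BAYES REGRET ANALYSIS

We outline the analysis in Section 4.1, state the bounds in Section 4.2, and discuss them in Section 4.3. The proofs are in Appendix A.

### 4.1 General Analysis Outline

The usual Bayesian analysis uses that $Z_t$ and $Z_*$ have the same law given $H_t$. This fails when $\gamma<1$. We measure the failure by the density ratio
$$D_t=\frac{dQ_t}{dP_t}(Z_*).$$

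**Step 1.** Reduce the regret to $D_t$. The sampled parameter still lies in a confidence ellipsoid around $\theta_*$. A change of measure bounds the confidence width of $A_{t,*}$ by that of $A_t$, at the cost of a factor of about $\sqrt{\mathbb E D_t}$.

**Step 2.** Reduce $D_t$ to Occam factors. The only terms in our bound on $D_t$ that grow with $t$ are the ratios $(\Gamma_{t,S_*}/\Gamma_{t,j})^{\varepsilon/2}$, where $j$ is a latent state that still fits the data.

**Step 3.** Remove one dimension. The ratio $\Gamma_{t,S_*}/\Gamma_{t,j}$ can be as large as $m^d$. If it is much larger than $m^{d-1}$, however, then every direction has been measured and component $j$ is narrow in every direction. Such a component fits the data only if $\theta_*$ is very close to its mean, which is unlikely.

The lower bound follows this picture in reverse. Suppose that two components predict the same mean reward, with predictive variances $1+v$ and $1$. If the prediction error is $y$, the log odds of the wider component change by about $v(y^2-1)/2$. For small $v$, this has mean about $-\varepsilon v/2$. We offer only actions on which the components agree. This is one linear constraint, so the values of $v$ can still sum to about $(d-1)\log m$. The weight of the true component falls to about $\omega=m^{-\varepsilon(d-1)/2}$. It is then sampled about $n\omega$ times, which is too rarely to detect a gap of $(n\omega)^{-1/2}$.

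### 4.2 Linear Bandits

**Theorem 1.** *Let the noise be $\mathcal N(0,\gamma)$. For every mixture prior and every rule for choosing action sets, MixTS satisfies*
$$\mathcal{BR}(n)\le C\,\gamma^{-3d/4}L^{\varepsilon/2}\,\iota^{1+\varepsilon/4}\,\sqrt n\;m^{\varepsilon(d-1)/4}.$$

The matching lower bound needs only two isotropic components with a common mean. Let $e_1,\dots,e_d$ be the standard basis.

**Theorem 2.** *Let the noise be $1$-sub-Gaussian with variance $\gamma$, and let the prior be $\frac12\mathcal N(e_1,I)+\frac12\mathcal N(e_1,I/\rho)$ with $\rho\in[1,\infty]$.*

*(a) For every $n$, there is a rule that offers at most two actions per round, under which MixTS satisfies*
$$\mathcal{BR}(n)\ge c\,\min\Big\{n,\ \sqrt n\,\big(c\,m/d^3\big)^{\varepsilon(d-1)/4}\Big\}.$$

*(b) If $\rho=\infty$ and $\varepsilon(d-1)>2$, there is one such rule, independent of $n$, under which $\liminf_{n\to\infty}\mathcal{BR}(n)/n\ge c$.*

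These instances are not hard in themselves, as the next result shows.

**Theorem 3.** *Let the noise be $\mathcal N(0,\gamma)$. For every mixture prior and every rule for choosing action sets, calibrated MixTS satisfies*
$$\mathcal{BR}(n)\le C\iota\sqrt n+C\sqrt d\,\iota^2(\log n+1/\gamma).$$

### 4.3 Discussion

Every algorithm has $\mathcal{BR}(n)\le2n\sqrt{d+1}$. So Theorems 1 and 2 prove (1) for Gaussian noise and fixed $d$, $\gamma$, and $L\ge2$.

When $L=1$, or when all components share a covariance, we have $\rho=1$ and the rate is $\sqrt n$. In particular, TS that is told the latent state has $\tilde O(\sqrt n)$ regret with the wrong noise level. So does MixTS with the right noise level. The worse exponent requires both a hidden latent state and an overstated variance.

The bound of Hong et al. (2022) depends on the covariances through the *widest* component, and it never increases when a component is made narrower. Under a conservative noise level, making one component narrower can increase the regret polynomially, although the prior remains correct.

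The bounds also show how accurately the variance must be known. If $\varepsilon\le1/\iota$, Theorem 1 gives $O(\iota\sqrt n)$ regret, as for $\gamma=1$. In the other direction, when $\rho\ge n\ge Cd^6$, Theorem 2 gives regret at least $c\min\{n,\sqrt n\,e^{\varepsilon(d-1)(\log n)/8}\}$. The critical relative error is therefore $1/(d\log n)$, up to logarithmic factors. Calibrated MixTS reaches this accuracy after $\tilde O(d^2/\gamma)$ rounds.

Our results have three limits. The two bounds match in $n$ and $\rho$, but their prefactors in $d$ and $\gamma$ differ. The upper bounds require Gaussian noise of constant variance. Finally, the action sets in Theorem 2 depend on the history. The next section gives a failure that does not use this dependence.

## 5 MULTI-ARMED BANDITS

Now let $\mathcal A_t=\{0,e_1,\dots,e_d\}$ in every round. This is a bandit with $d$ unknown arms and one arm of known mean zero. Let $J=\lceil\log d\rceil$, $\tau=J^{-3/2}$, and $\theta_0=-(\tau/d)(1,\dots,1)$. The prior is
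$$\tfrac12\,\mathcal N(\theta_0,\tau^2I)+\tfrac12\,\mathcal N(\theta_0,0).\tag{2}$$
Given the latent state, the arms are independent.

**Theorem 4.** *Let the noise be $1$-sub-Gaussian with variance $\gamma<1$. There is a $d_0$, depending only on $\gamma$, such that for all $d\ge d_0$, MixTS with the prior (2) satisfies*
$$\mathcal{BR}(n)\ge\frac{c\,\varepsilon\,n}{\log d}\qquad\text{whenever}\quad d^2\le n\le\exp\Big(\frac{c\,\varepsilon\,d}{\log^2d}\Big).$$

The proof is in Appendix B. Here MixTS collects the misleading data by itself. The wide component spreads its first pulls almost evenly over the arms. No arm is pulled often enough to reveal its mean, but every pull adds to the excess Occam penalty. After $O(d\log d)$ pulls, the wide component has nearly exponentially small weight and exploration stops. For Gaussian noise, Theorem 3 shows that calibrated MixTS has regret $\mathrm{poly}(d)\sqrt n$ on this instance, up to logarithmic factors.

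## 6 RELATED WORK

**Mixture priors.** The Bayesian analysis of TS with a correct model goes back to Russo and Van Roy (2014), and Hong et al. (2022) develop it for mixtures. Sandberg and Haghir Chehreghani (2025) point out gaps in the linear bandit proof of the latter work and analyze mixtures of Gaussian processes. The Gaussian mixture bounds in both papers assume the exact noise variance. Our proofs use neither.

**Misspecified Thompson sampling.** Agrawal and Goyal (2013) prove near-optimal regret for Gaussian TS with independent arms and bounded rewards. Liu et al. (2022) show that a sufficiently diffuse Gaussian model is safe in Bernoulli bandits with independent beta priors. Jaiswal et al. (2023) analyze TS with a fractional power of the likelihood. They allow a Gaussian mixture on each arm, but the prior factorizes across arms. Theorem 4 shows what one shared latent state can change. Jaiswal et al. (2026) extend fractional posteriors to linear bandits under regularity conditions on the prior density.

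On the negative side, the variance mismatch example of Hamidi and Bayati (2020) uses changing action sets and a bias of the posterior mean that accumulates over $d=\Omega(\log n)$ coordinates. Our mechanism acts on the mixture weights and works for $d=2$. Fan and Glynn (2021) show that *understating* the variance can cause polynomial regret on a fixed instance. Simchowitz et al. (2021) study misspecified priors. Liu and Li (2016) show that prior mass $p$ on the true model can cost $\sqrt{n/p}$. The last step of our proof of Theorem 2(a) follows their idea, but our true state starts with mass $1/2$.

**Inference from adaptive data.** Our probing actions are in the spirit of the example of Lai and Wei (1982), where an adaptive design makes least squares inconsistent. Regressors orthogonal to the current estimate also appear in adaptive control (Becker et al., 1985). Grünwald and van Ommen (2017) show that a wrong noise model can break Bayesian model averaging, and they repair it by tempering the likelihood. In our setting, tempering causes the failure. Lemma 1 combines a standard posterior concentration argument (see Zhang, 2006) with the inequality of Abbasi-Yadkori et al. (2011).

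## 7 CONCLUSIONS

We determine the worst-case Bayes regret of MixTS when its noise variance is too large. The exponent depends on the variance ratio, the dimension, and the ratio of the component widths. The cause is a miscalibrated Occam factor, and for Gaussian noise an online variance estimate is enough to correct it.

Two questions remain open. We do not know whether the exponent can exceed $1/2$ in a fixed dimension when the action sets are chosen in advance. We also do not know how to calibrate the mixture weights when the noise variance depends on the action.

## A Linear Bandit Proofs

Let $\bar V_t=I+V_t$, $U_t=\sum_{k<t}A_k\eta_k$, and $W_{t,s}=\Sigma_{0,s}^{1/2}V_t\Sigma_{0,s}^{1/2}$. Note that $\Gamma_{t,s}=\det(I+W_{t,s})$.

### A.1 Useful Lemmas

The regret in one round is at most $2\|\theta_*\|$, and $\mathbb E\|\theta_*\|^2\le d+1$. Hence $\mathcal{BR}(n)\le2n\sqrt{d+1}$, which implies Theorems 1 and 3 when $n<1/\gamma$. In Lemmas 1 and 2 and in the proofs of these two theorems, we therefore assume Gaussian noise and $n\ge1/\gamma$. Then $\det(I+V_t/\gamma)$ and $\det(I+W_{t,s}/\gamma)$ are at most $n^{2d}$ for $t\le n$.

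We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11), specialized to our setting. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|U_t\|^2_{(\gamma I+V_t)^{-1}}\le\gamma\big[\log\det(I+V_t/\gamma)+2\log(1/\delta)\big].\tag{3}$$
For any actions in the unit ball,
$$\sum_{t=1}^n\|A_t\|^2_{\bar V_t^{-1}}\le2d\log(1+n).\tag{4}$$

Define the event
$$E_t=\Big\{\|\xi_*\|^2\le C_0\iota,\quad p_{S_*}\ge e^{-C_0\iota},\quad \|U_t\|^2_{(\gamma I+V_t)^{-1}}\le C_0\gamma\iota\Big\},$$
which is determined by $(Z_*,H_t)$. For a large absolute constant $C_0$, we have $\mathbb P(E_t)\ge1-3n^{-2}$. This follows from (3), from $\mathbb P(\|\xi_*\|^2>x)\le2^{d/2}e^{-x/4}$, and from $\mathbb P(p_{S_*}<x)\le Lx$.

**Lemma 1.** *There is a $\beta=C\sqrt\iota$ such that the set*
$$G_t=\big\{(s,\xi):\ \|\xi\|\le\beta,\ \|\theta(s,\xi)-\theta_*\|_{\bar V_t}\le\beta\big\}$$
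*satisfies $P_t^b(G_t)\ge1-n^{-2}$ on $E_t$, for all $b\in[1,1/\gamma]$.*

*Proof.* For $z=(s,\xi)$, let $\Delta=\theta(z)-\theta_*$ and $\psi(z)=b[\ell_t(\theta_*)-\ell_t(\theta(z))]$, so that $P_t^b\propto e^\psi P_0$. On $E_t$,
$$\Delta^\top U_t\le\tfrac18\|\Delta\|^2_{\gamma I+V_t}+2C_0\gamma\iota,\qquad \|\Delta\|^2\le2\|\xi\|^2+C\iota .$$
Since $1\le b\le1/\gamma$, this gives
$$\psi=b\big[\Delta^\top U_t-\tfrac12\|\Delta\|_{V_t}^2\big]\le\tfrac14\|\xi\|^2-\tfrac38\|\Delta\|^2_{V_t}+C\iota .$$
Let $\Phi=\|\xi\|^2+\|\Delta\|_{V_t}^2$. Then
$$\int e^{\Phi/8+\psi}\,dP_0\le e^{C\iota}\int e^{3\|\xi\|^2/8}\,dP_0=2^de^{C\iota}.$$

To bound the normalizing constant, restrict to $s=S_*$ and write $\xi=\xi_*+u$. For some vector $g$,
$$\int e^\psi dP_0\ge\frac{p_{S_*}e^{-\|\xi_*\|^2/2}}{(2\pi)^{d/2}}\int e^{g^\top u-\frac12u^\top(I+bW_{t,S_*})u}\,du\ge\frac{p_{S_*}e^{-\|\xi_*\|^2/2}}{\det(I+bW_{t,S_*})^{1/2}}\ge e^{-C\iota}.$$
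Hence $\int e^{\Phi/8}dP_t^b\le e^{C\iota}$. By Markov's inequality, $\Phi\le C\iota$ outside a set of $P_t^b$-measure $n^{-2}$. The claim follows because $\|\Delta\|^2_{\bar V_t}\le2\Phi+C\iota$. ∎

**Lemma 2.** *Let the agent draw $Z_t\sim P_t^{b_t}$, where $b_t>0$ is a function of $H_t$, and let $D_t=(dQ_t/dP_t^{b_t})(Z_*)$. Let $t_0\ge1$. Suppose that for each $t\in[t_0,n]$ there is an event $F_t\subseteq E_t$, determined by $(Z_*,H_t)$, such that*
$$\mathbb P(F_t)\ge1-4n^{-2},\qquad b_t\in[1,1/\gamma]\text{ on }F_t,\qquad \mathbb E[D_t\mathbf 1_{F_t}]\le D .$$
*Then $\mathcal{BR}(n)\le C\iota\sqrt{(1+D)n}+C\sqrt d\,t_0$.*

*Proof.* The rounds before $t_0$ contribute at most $2t_0\sqrt{d+1}$. Fix $t\ge t_0$. Given $(Z_*,H_t)$, the law of $Z_t$ is $P_t^{b_t}$. By Lemma 1, the event $F_t\cap\{Z_t\in G_t\}$ fails with probability at most $5n^{-2}$. By Cauchy–Schwarz, its failure contributes at most $C\sqrt d/n$ to the expected regret of round $t$. When it holds, the optimality of $A_t$ for $\theta(Z_t)$ gives
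$$(A_{t,*}-A_t)^\top\theta_*\le(A_{t,*}-A_t)^\top(\theta_*-\theta(Z_t))\le\beta\big(\|A_{t,*}\|_{\bar V_t^{-1}}+\|A_t\|_{\bar V_t^{-1}}\big).$$

Given $H_t$, the actions $A_{t,*}$ and $A_t$ are the same function of $Z_*\sim Q_t$ and of $Z_t\sim P_t^{b_t}$, respectively. These two laws are equivalent, so
$$\mathbb E\big[\|A_{t,*}\|^2_{\bar V_t^{-1}}/D_t\big]=\mathbb E\|A_t\|^2_{\bar V_t^{-1}} .$$
By Cauchy–Schwarz, $\mathbb E[\|A_{t,*}\|_{\bar V_t^{-1}}\mathbf 1_{F_t}]\le(D\,\mathbb E\|A_t\|^2_{\bar V_t^{-1}})^{1/2}$. Summing over $t$ and using (4) bounds the remaining regret by $\beta(1+\sqrt D)\sqrt{2dn\log(1+n)}$. ∎

The last lemma constructs the probing actions for Theorem 2. Define
$$y_t=Y_t-A_t^\top e_1,\qquad B_t=\sum_{k<t}A_ky_k,\qquad R_t=\|B_t\|^2_{\bar V_t^{-1}},\qquad g_t=1+\frac{t-1}{d^3}.$$

**Lemma 3.** *Let $\theta_*\sim\mathcal N(e_1,I)$, and let the noise be $1$-sub-Gaussian with variance $\gamma$. There are actions $A_1,A_2,\dots$ in the unit ball, each a function of the earlier observations, such that $\det\bar V_t=g_t^{d-1}$ for all $t$. Moreover, for an absolute constant $C_1\ge1$, with probability at least $0.99$,*
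$$R_t\le\gamma(d-1)\log g_t+C_1\quad\text{for all }t.\tag{5}$$

*Proof.* Let $v_t=(g_{t+1}/g_t)^{d-1}-1$. Then
$$v_t\le e^{1/(d^2g_t)}-1\le\frac2{d^2g_t}\le\frac1{g_t}.$$
Suppose that $\det\bar V_t=g_t^{d-1}$, which holds for $t=1$. All eigenvalues of $\bar V_t$ are at least one, so its two smallest eigenvalues are at most $g_t$. The plane spanned by their eigenvectors contains a unit vector $u$ orthogonal to $\mu_t=\bar V_t^{-1}B_t$. It satisfies $\|u\|^2_{\bar V_t^{-1}}\ge1/g_t\ge v_t$. Shrink $u$ to obtain $A_t$ with
$$A_t^\top\mu_t=0,\qquad\|A_t\|^2_{\bar V_t^{-1}}=v_t .$$
Then $\det\bar V_{t+1}=(1+v_t)\det\bar V_t=g_{t+1}^{d-1}$.

For any vector $x$ and scalar $y$, the Sherman–Morrison formula gives
$$\|x+A_ty\|^2_{\bar V_{t+1}^{-1}}=\|x\|^2_{\bar V_t^{-1}}+\frac{v_ty^2+2ay-a^2}{1+v_t},\qquad a=A_t^\top\bar V_t^{-1}x.\tag{6}$$
Let $w_t=v_t/(1+v_t)$. Since $w_t\le\log(1+v_t)$, we have $\sum_{k<t}w_k\le(d-1)\log g_t$. Applying (6) to $(B_t,y_t)$, where $a=0$, gives $R_{t+1}=R_t+w_ty_t^2$. Applying it to $(U_t,\eta_t)$ and taking expectations gives $\mathbb E\|U_t\|^2_{\bar V_t^{-1}}\le(d-1)\log g_t$.

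Let $\vartheta=\theta_*-e_1$, so that $B_t=V_t\vartheta+U_t$. Then $y_t=\eta_t+h_t$, where
$$h_t=A_t^\top(\vartheta-\mu_t)=A_t^\top\bar V_t^{-1}(\vartheta-U_t).$$
By Cauchy–Schwarz, $\mathbb Eh_t^2\le2dv_t(1+\log g_t)\le2$. Now write
$$R_t=\gamma\sum_{k<t}w_k+\sum_{k<t}w_kh_k^2+\sum_{k<t}w_k(\eta_k^2-\gamma+2h_k\eta_k).$$
The first term is at most $\gamma(d-1)\log g_t$. The second increases with $t$, and its limit has expectation at most
$$\frac8{d^3}\sum_{k\ge1}\frac{1+\log g_k}{g_k^2}\le\frac8{d^3}(1+2d^3)\le17 .$$
The third is a martingale. Since $\mathbb E\eta_k^4\le C$, its variance is at most $C\sum_kv_k^2\le C$. Markov's inequality and Doob's maximal inequality give (5). ∎

### A.2 Proof of Theorem 1

**Step 1.** We apply Lemma 2 with $b_t=1$, $t_0=1$, and $F_t=E_t$. Since $\beta=C\sqrt\iota$, it suffices to prove that
$$\mathbb E[D_t\mathbf 1_{E_t}]\le2\gamma^{-3d/2}L^\varepsilon(2+6\beta)^\varepsilon m^{\varepsilon(d-1)/2}.\tag{7}$$
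Fix $t$, assume $E_t$, and write $s=S_*$, $V=V_t$, and $\Gamma_j=\Gamma_{t,j}$. Let $\mathcal J$ be the set of latent states $j$ such that $(j,\xi)\in G_t$ for some $\xi$. By Lemma 1, $P_t$ gives these states probability at least $1/2$.

**Step 2.** Let $f=dQ_t/dP_0$. Since $dP_t/dP_0$ is proportional to $f^\gamma$,
$$D_t=f(Z_*)^\varepsilon\int f^\gamma\,dP_0 .$$
Write $f(j,\xi)=q_j\phi_j(\xi)/(p_j\phi(\xi))$. Here $q_j=Q_t(j)$, $\phi$ is the standard Gaussian density, and $\phi_j$ is a Gaussian density with precision $\Lambda_j=I+W_{t,j}/\gamma$. We have $\Gamma_j\le\det\Lambda_j\le\gamma^{-d}\Gamma_j$. Bounding $\phi_s$ by its maximum gives
$$f(Z_*)\le p_s^{-1}(\det\Lambda_s)^{1/2}e^{\|\xi_*\|^2/2}.\tag{8}$$
Bounding $\phi$ by its maximum gives
$$\int\phi_j^\gamma\phi^\varepsilon\,d\xi\le(2\pi)^{-\varepsilon d/2}\int\phi_j^\gamma\,d\xi=\gamma^{-d/2}(\det\Lambda_j)^{-\varepsilon/2}\le\gamma^{-d/2}\Gamma_j^{-\varepsilon/2}.$$
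The states in $\mathcal J$ account for at least half of $\int f^\gamma dP_0$. So, by Hölder's inequality,
$$\int f^\gamma dP_0\le2\gamma^{-d/2}\sum_{j\in\mathcal J}q_j^\gamma\big(p_j\Gamma_j^{-1/2}\big)^\varepsilon\le2\gamma^{-d/2}\Big(\sum_{j\in\mathcal J}p_j\Gamma_j^{-1/2}\Big)^\varepsilon .$$
Together with (8), this yields
$$D_t\le2\gamma^{-d}p_s^{-\varepsilon}e^{\varepsilon\|\xi_*\|^2/2}\Big(\sum_{j\in\mathcal J}p_j\sqrt{\Gamma_s/\Gamma_j}\Big)^\varepsilon.\tag{9}$$

**Step 3.** Let $u_{sj}=\Sigma_{0,s}^{-1/2}(\theta_{0,j}-\theta_{0,s})$ if $\Sigma_{0,s}$ is invertible, and $u_{sj}=0$ otherwise. We claim that every $j\in\mathcal J$ satisfies
$$\sqrt{\Gamma_s/\Gamma_j}\le m^{(d-1)/2}\Big(2+\frac{3\beta}{\|\xi_*-u_{sj}\|}\Big).\tag{10}$$

Let $r=\Gamma_s/(m^{d-1}\Gamma_j)$. We may assume that $r>2$. Put $M_j=I+V^{1/2}\Sigma_{0,j}V^{1/2}$. We have $M_s\preceq nI\preceq nM_j$, and also $M_s\preceq\rho M_j$ when $\rho$ is finite. So the eigenvalues of $M_j^{-1/2}M_sM_j^{-1/2}$ are at most $m$. Their product is $m^{d-1}r$, so each is at least $r$. Thus $M_s\succeq rM_j$, or equivalently
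$$V^{1/2}(\Sigma_{0,s}-r\Sigma_{0,j})V^{1/2}\succeq(r-1)I .$$
It follows that $V$ and $\Sigma_{0,s}$ are invertible, and that $\Sigma_{0,s}\succeq r\Sigma_{0,j}+(r-1)V^{-1}$. In particular, $\Sigma_{0,j}\preceq\Sigma_{0,s}/r$ and $\Sigma_{0,s}^{-1}\preceq2V/r$.

Choose $\xi$ with $(j,\xi)\in G_t$. Then
$$\|\xi_*-u_{sj}\|=\|\theta_*-\theta_{0,j}\|_{\Sigma_{0,s}^{-1}}\le\|\theta_*-\theta(j,\xi)\|_{\Sigma_{0,s}^{-1}}+\|\Sigma_{0,j}^{1/2}\xi\|_{\Sigma_{0,s}^{-1}}\le\frac{(\sqrt2+1)\beta}{\sqrt r},$$
which proves (10).

Substitute (10) into (9) and extend the sum to all $j$. The resulting bound depends only on $Z_*$. The function $e^{\varepsilon\|\xi\|^2/2}\phi(\xi)$ is $\gamma^{-d/2}$ times the density of $\zeta\sim\mathcal N(0,I/\gamma)$. By Jensen's inequality,
$$\mathbb E[D_t\mathbf 1_{E_t}]\le2\gamma^{-3d/2}m^{\varepsilon(d-1)/2}\sum_sp_s^\gamma\Big(2+3\beta\sum_jp_j\,\mathbb E\|\zeta-u_{sj}\|^{-1}\Big)^\varepsilon .$$
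The first two coordinates of $\zeta$ have joint density at most $1/(2\pi)$. So for every $u$,
$$\mathbb E\|\zeta-u\|^{-1}\le1+\frac1{2\pi}\int_{x\in\mathbb R^2,\ \|x\|\le1}\frac{dx}{\|x\|}=2 .$$
Since $\sum_sp_s^\gamma\le L^\varepsilon$, we obtain (7). ∎

### A.3 Proof of Theorem 2

Call $\mathcal N(e_1,I)$ the *wide* state and $\mathcal N(e_1,I/\rho)$ the *narrow* state. Relative to the likelihood at $e_1$, the agent's marginal likelihood of a component $\mathcal N(e_1,I/\lambda)$ is
$$\det(I+V_t/\lambda)^{-1/2}\exp\Big(\tfrac12\|B_t\|^2_{(\lambda I+V_t)^{-1}}\Big),\tag{11}$$
which equals one when $\lambda=\infty$. Write $x=e_1^\top\theta$ and $x_*=e_1^\top\theta_*$. Steps 1 to 3 prove part (a), and Step 4 proves part (b).

**Step 1.** We first lower the weight of the wide state. Let $N=\lfloor m/2\rfloor$ if $\rho\ge8C_1$, and $N=0$ otherwise. In each of the first $N$ rounds, offer only the action from Lemma 3. Put
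$$g=g_{N+1},\qquad\omega=g^{-\varepsilon(d-1)/2}\le1 .$$
In both cases, $g\ge cm/d^3$ and $(d-1)\log g\le N/8\le\rho/16$.

Let $\mathcal G$ be the event that the wide state is true, $x_*\in[-2,-1]$, and the inequality in (5) holds at $t=N+1$. A standard Gaussian lies in $[-3,-2]$ with probability above $0.02$. Hence $\mathbb P(\mathcal G)\ge1/200$.

On $\mathcal G$, the quantity (11) at $t=N+1$ is at most $e^{C_1/2}\omega$ for the wide state. For the narrow state, it is at least $e^{-N/(2\rho)}\ge e^{-1/4}$. So the posterior odds of the wide state are at most $e^{C_1}\omega$.

Under the posterior of the narrow state, $x$ is Gaussian with variance at most $1/\rho$. Its mean differs from $1$ by
$$\big|e_1^\top(\rho I+V_{N+1})^{-1}B_{N+1}\big|\le\sqrt{R_{N+1}/\rho}\le\tfrac12 .$$
Indeed, $R_{N+1}=0$ if $N=0$, and otherwise $R_{N+1}\le\rho/16+C_1\le\rho/4$. So this posterior gives the event $x\notin(0,2]$ probability at most $e^{-\rho/8}\le\min\{\omega,e^{-1/8}\}$. When $\rho=\infty$, it has $x=1$ surely. We conclude that on $\mathcal G$,
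$$P_{N+1}(x\le0)\le C\omega,\qquad P_{N+1}(0<x\le2)\ge c.\tag{12}$$

**Step 2.** We show that the posterior recovers slowly. In all later rounds, offer $\{0,-\delta e_1\}$, where $\delta\in(0,1]$ is chosen in Step 3. Condition on any $(Z_*,H_{N+1})$ in $\mathcal G$. Then action $0$ has regret at least $\delta$, and playing it leaves the posterior unchanged.

Draw in advance the i.i.d. noise terms for the successive plays of $-\delta e_1$, and let $T_k$ be the sum of the first $k$. After $k$ such plays, the agent's posterior is proportional to $\mathcal L_k\,P_{N+1}$, where
$$\mathcal L_k=\exp(uT_k-ku^2/2),\qquad u=\delta(x_*-x).$$
Since the noise is $1$-sub-Gaussian, $\int_{x\le0}\mathcal L_k\,dP_{N+1}$ is a nonnegative supermartingale in $k$. By Ville's inequality, with probability at least $3/4$, it never exceeds four times its initial value. By Kolmogorov's inequality, with probability at least $3/4$, we have $|T_k|\le2/\delta$ for all $k\le\delta^{-2}$. In that case, $\mathcal L_k\ge e^{-16}$ for these $k$ and all $x\in(0,2]$, because $|u|\le4\delta$.

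Call the noise sequence *good* if both events occur, which has probability at least $1/2$. By (12), there is an absolute constant $C_2\ge1$ with the following property. For a good sequence, after any $k\le\delta^{-2}$ plays of $-\delta e_1$, the odds that the agent chooses $-\delta e_1$ are at most $C_2\omega$.

**Step 3.** We now bound the regret. Set
$$\delta^2=\frac1{2C_2}\min\Big\{1,\frac1{n\omega}\Big\},$$
and condition on a good sequence. Consider the plays of $-\delta e_1$ that are made while the number of earlier such plays is at most $\delta^{-2}$. Their expected number by round $n$ is at most $C_2n\omega\le\delta^{-2}/2$. By Markov's inequality, the number of plays exceeds $\delta^{-2}$ by round $n$ with probability at most $1/2$.

So in every round $t\in(N,n]$, the agent chooses $0$ with probability at least $1/(2+2C_2)$. Regret is nonnegative in all rounds and on all events, and $n-N\ge n/2$. Therefore
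$$\mathcal{BR}(n)\ge c\,n\delta\ge c\min\big\{n,\sqrt{n/\omega}\big\},$$
which proves (a).

**Step 4.** Let $\rho=\infty$ and $\varepsilon(d-1)>2$. Then $o_k=e^{C_1/2}g_{k+1}^{-\varepsilon(d-1)/2}$ is summable. Choose $k_0$ with $\sum_{k\ge k_0}o_k\le1/2$. In round $2k-1$, offer only the $k$-th action from Lemma 3, computed from the odd rounds. In round $2k$, offer $\{0\}$ if $k<k_0$, and $\{0,-e_1\}$ otherwise.

The observations in odd rounds do not depend on the agent's choices. With probability at least $1/200$, the wide state is true, $x_*\in[-2,-1]$, and (5) holds for these observations. Condition on $Z_*$ and on all odd rounds, within this event.

The narrow state always chooses $0$ in even rounds. If all earlier even rounds used $0$, then by (11) the agent chooses $-e_1$ in round $2k$ with probability at most $o_k$. So with probability at least $1/2$, it never does. It then loses at least $1$ in every even round from $2k_0$ on. Hence $\liminf_n\mathcal{BR}(n)/n\ge1/800$. ∎

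### A.4 Proof of Theorem 3

Completing the square gives
$$(t-1)\hat\gamma_t=\sum_{k<t}\eta_k^2+\|\theta_*\|^2-\|U_t-\theta_*\|^2_{\bar V_t^{-1}} .$$
On $E_t$, each of the last two terms has magnitude at most $C\iota$. Let $t_0=C\iota^2(\log n+1/\gamma)$ with $C$ large, and let
$$F_t=E_t\cap\Big\{\Big|\frac1{t-1}\sum_{k<t}\eta_k^2-\gamma\Big|\le\frac\gamma{4\iota}\Big\}.$$
For $t\ge t_0$, the chi-squared tail bound gives $\mathbb P(F_t)\ge1-4n^{-2}$. On $F_t$, we have $|\hat\gamma_t/\gamma-1|\le1/(2\iota)$, and so
$$\gamma\le\sigma_t^2\le\min\{1,(1+2/\iota)\gamma\}.$$
Thus $b_t=1/\sigma_t^2$ lies in $[1,1/\gamma]$, and $\alpha=\gamma b_t$ lies in $[1-2/\iota,1]$.

Let $f=dQ_t/dP_0$. By Jensen's inequality, $\int f^\alpha dP_0\le1$. By (8), $f(Z_*)\le e^{C\iota}$ on $E_t$. Hence on $F_t$,
$$D_t=f(Z_*)^{1-\alpha}\int f^\alpha dP_0\le e^{C\iota\cdot2/\iota}\le C .$$
Lemma 2 with $D=C$ completes the proof. ∎

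## B Multi-Armed Bandit Proofs

### B.1 Proof of Theorem 4

Condition on the wide state of (2) being true, which has probability $1/2$. Then $\theta_*=\theta_0+\tau\xi$ with $\xi\sim\mathcal N(0,I)$. Draw the noise terms of each arm in advance, and let $T_i(l)$ be the sum of the first $l$ terms of arm $i$. Throughout, $d$ is large enough in terms of $\varepsilon$.

Call a play of a nonzero action a *pull*. If arm $i$ has been pulled $N_i$ times, let $B_i=N_i\tau\xi_i+T_i(N_i)$. The posterior odds of the wide state are
$$\prod_{i=1}^d(1+\tau^2N_i)^{-1/2}\exp\Big(\frac{\tau^2B_i^2}{2(1+\tau^2N_i)}\Big).\tag{13}$$
The narrow state always chooses $0$. The wide state draws independent variables
$$\tilde\xi_i\sim\mathcal N\Big(\frac{\tau B_i}{1+\tau^2N_i},\ \frac1{1+\tau^2N_i}\Big),$$
and pulls the arm with the largest one, provided that it exceeds $1/d$.

The posterior does not change between pulls. So if the algorithm runs forever, there are almost surely infinitely many pulls. Each pulled arm is distributed as $\arg\max_i\tilde\xi_i$ conditioned on $\max_i\tilde\xi_i>1/d$.

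**Step 1.** We show that the first pulls are spread evenly. Let $F$ be the event that
$$\max_i\xi_i\ge\sqrt J,\qquad\max_i|\xi_i|\le3\sqrt J,\qquad\max_i\max_{l\le J}|T_i(l)|\le3J .$$
The first condition holds with probability tending to one, since $\max_i\xi_i/\sqrt{2\log d}\to1$ in probability. The other two fail with total probability at most $2d(J+1)e^{-9J/2}$. So $\mathbb P(F)\to1$ as $d\to\infty$.

Condition on $\xi$ and on the noise, within $F$. While all $N_i\le J$, we have $|B_i|\le6J$. So each $\tilde\xi_i$ has mean at most $6/\sqrt J$ in magnitude and precision in $[1,1+J^{-2}]$. On the interval $\mathcal I=[-3\sqrt J,3\sqrt J]$, its density is therefore within an absolute constant factor of the standard Gaussian density. Exchanging coordinates $i$ and $j$ gives
$$\mathbb P\big(\tilde\xi_i\text{ is largest},\ \tilde\xi\in\mathcal I^d\big)\le C\,\mathbb P\big(\tilde\xi_j\text{ is largest}\big).$$
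Averaging over $j$ bounds the left side by $C/d$. For large $d$, we also have $\mathbb P(\tilde\xi\notin\mathcal I^d)\le2de^{-2J}\le2/d$ and $\mathbb P(\max_i\tilde\xi_i>1/d)\ge1/2$. So while all counts are at most $J$, the next pull goes to any given arm with probability at most $C_3/d$, for an absolute constant $C_3\ge1$.

Let $k=\lfloor dJ/(e^3C_3)\rfloor$. The probability that a given arm is the first to exceed $J$ pulls, and does so within the first $k$ pulls, is at most
$$\binom kJ\Big(\frac{C_3}d\Big)^J\le\Big(\frac{ekC_3}{dJ}\Big)^J\le e^{-2J}\le d^{-2}.$$
So with conditional probability at least $1-1/d$, all $N_i\le J$ after $k$ pulls.

**Step 2.** We show that these pulls suppress the wide state. Now remove the conditioning of Step 1. The sum $\sum_iT_i(N_i)^2$, minus $\gamma$ times the number of pulls, is a martingale indexed by pulls. So after $k$ pulls, this sum has mean $\gamma k$. By Markov's inequality, with probability at least $\varepsilon/2$,
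$$\sum_iT_i(N_i)^2\le(1-\varepsilon/2)k.\tag{14}$$
For large $d$, with probability at least $\varepsilon/4$, the event $F$ occurs, (14) holds, and all $N_i\le J$ after $k$ pulls.

On this event, $\sum_i(N_i\tau\xi_i)^2\le9J^2\tau^2k=9k/J$. For large $d$, it follows that
$$\sum_iB_i^2\le\Big(\sqrt{1-\varepsilon/2}+\frac3{\sqrt J}\Big)^2k\le(1-\varepsilon/4)k,$$
$$\sum_i\log(1+\tau^2N_i)\ge(1-J^{-2})\tau^2k\ge(1-\varepsilon/8)\tau^2k .$$
So the odds (13) after $k$ pulls are at most $\exp(-\varepsilon\tau^2k/16)$, where $\tau^2k\ge cd/\log^2d$.

**Step 3.** We bound the regret. If the constant in the theorem is small enough, its range of $n$ implies that
$$2k\le n\le\tfrac12\exp(\varepsilon\tau^2k/16).$$
On the event from Step 2, with probability at least $1/2$, there is no pull in the $n$ rounds that follow the $k$-th pull. In that case, the first $n$ rounds contain at most $k\le n/2$ pulls. Each of the other rounds plays $0$ and has regret at least $\tau(\sqrt J-1/d)\ge1/(2J)$. Therefore
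$$\mathcal{BR}(n)\ge\frac12\cdot\frac\varepsilon4\cdot\frac12\cdot\frac n2\cdot\frac1{2J}\ge\frac{c\,\varepsilon\,n}{\log d}.\qquad∎$$
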